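# Distance to the optimum of nearly D-optimal designs for polynomial regression on compact sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Design algorithms certify the efficiency of the design they return. We ask how far such a design can be, as a probability measure, from an optimal one. We treat D-optimality in polynomial regression of degree $n$ (total degree or tensor product). On any compact set in $\mathbb R^d$ with nonempty interior and diameter $\Delta$, a design of efficiency $e^{-\delta}$ lies within Wasserstein distance $W_1\le\Delta\{\sqrt{\delta/2}+C_d\log(n+1)/n\}$ of every optimal design. The factor $1/\sqrt2$ is the best one valid for all such sets. Up to a transport that vanishes as $n\to\infty$, the designs of efficiency at least $e^{-\delta}$ form a relative-entropy ball of radius $\delta$. On $[-1,1]$, the largest $W_1$ distance compatible with efficiency $1-\beta$ is $(1+o(1))\sqrt\beta$ as $n\to\infty$, uniformly in $\beta$. There we also find the exact orders of the $W_2$ and Lévy–Prokhorov distances for all $n\ge2$ and all $\beta\in(0,1)$.

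## 1 Introduction and motivation

Pronzato and Zhigljavsky (2014) construct $\epsilon$-optimal designs on compact sets and assess them in two ways. One is the efficiency, for which their algorithm gives a guarantee. The other is the Wasserstein or Lévy–Prokhorov distance to the optimal design, which they can compute only because the optimum is known in their examples. Does a guarantee of the first kind imply one of the second kind?

For a fixed model with a unique optimum, compactness gives a qualitative answer. A useful bound, however, should not deteriorate as the model grows. This is not automatic, since the D-efficiency is a geometric mean of $p$ eigenvalues and says little about any one of them when $p$ is large. Three lines of earlier work are related to the question.

(i) *Finite design spaces.* Quadratic growth of the criterion controls the Euclidean distance between weight vectors, with a constant that depends on the problem; see Lemma 8 of the preprint arXiv:2612.50308.

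(ii) *One variable.* Szegő's limit theorem relates the asymptotic determinant of a fixed measure to an entropy (Szegő, 1975). Canonical moments give the determinant exactly (Dette and Studden, 1997).

(iii) *Equidistribution.* Optimal designs and Fekete points converge to the equilibrium measure as the degree grows (Bloom et al., 2010; Berman et al., 2011). Rates for Fekete points and Bergman measures are available under regularity assumptions (Lev and Ortega-Cerdà, 2016; Dinh et al., 2017; Antezana et al., 2021). Huang (2026) studies how many nodes are needed for asymptotically isometric sampling.

We know of no earlier bound on the distance from an arbitrary design to the optimum that is uniform in the degree. The bounds below are also uniform in the design space, and do not require a unique optimum. They rest on the Equivalence Theorem and on the fact that multiplication by a polynomial of low degree maps most of the model space into itself. The use of this last fact through finite-rank estimates is classical; see Simon (2009). Transport plans built from kernels appear in Lev and Ortega-Cerdà (2016).

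Notation is fixed in Sect. 2. General compact sets are treated in Sect. 3 and the interval in Sect. 4. Section 5 lists what remains open, and two appendices contain computations for the interval.

## 2 Notation and problem statement

Let $\mathcal X\subset\mathbb R^d$ be compact, with diameter $\Delta>0$. A design is a probability measure on $\mathcal X$. The model is a $p$-dimensional space $V$ of continuous functions on $\mathcal X$, with basis $f=(f_1,\dots,f_p)^\top$, and $M(\xi)=\int ff^\top d\xi$.

Fix any D-optimal design $\xi^*$ and choose the basis so that $M(\xi^*)=I$. The efficiency and the loss of $\xi$ are
$$\mathcal E(\xi)=\det{}^{1/p}M(\xi),\qquad \delta(\xi)=-\log\mathcal E(\xi).$$
By the Equivalence Theorem (Kiefer and Wolfowitz, 1960),
$$\|f(x)\|^2\le p\ \text{ on }\mathcal X,\quad\text{with equality on the support of }\xi^*. \tag{1}$$
In particular $\operatorname{tr}M(\xi)\le p$ for every design. The directional derivative of $\log\det M$ is $F(\xi,x)=f^\top(x)M^{-1}(\xi)f(x)-p$. We call $\xi$ $\epsilon$-optimal if $\max_xF(\xi,x)\le\epsilon$. By concavity this implies $\delta(\xi)\le\epsilon/p$.

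Let $V_k$ be the set of $q\in V$ such that $uq\in V$ for every polynomial $u$ of total degree at most $k$. Our only assumption on the model is that, for some $\kappa>0$,
$$\dim V_k\ge(1-\kappa k)\,p\qquad\text{for all }k\ge1. \tag{2}$$

By a *polynomial model of degree $n\ge1$* we mean that $\mathcal X$ has nonempty interior and that $V$ consists either of the polynomials of total degree at most $n$, or of those of degree at most $n$ in each variable. For $k\le n$, the ratio $\dim V_k/p$ is then at least $\prod_{i=1}^d\{1-k/(n+i)\}$ or $\{1-k/(n+1)\}^d$, respectively. So (2) holds with $\kappa=d/(n+1)$.

Put $\psi(z)=z\log(2+1/z)$. This function is increasing, and $\psi(az)\le a\psi(z)$ for $a\ge1$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. For polynomial models,
$$\psi(\kappa)\le C\log(n+1)/n .$$

We write $W_1,W_2$ for the Wasserstein metrics and $L$ for the Lévy–Prokhorov metric, all based on the Euclidean distance. For $\Lambda\ge1$, let $\mathcal L(\Lambda)$ be the set of functions $v:\mathcal X\to[0,1]$ with Lipschitz constant at most $\Lambda/\Delta$. Kantorovich–Rubinstein duality reads
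$$W_1(\xi,\nu)=\Delta\sup_{v\in\mathcal L(1)}\int v\,d(\xi-\nu). \tag{3}$$
The relative entropy is $\mathrm{KL}(\nu\|\xi)=-\int\log g\,d\nu$, where $g\nu$ is the part of $\xi$ that is absolutely continuous with respect to $\nu$.

## 3 Distance bounds on compact sets

Condition (2) is assumed throughout this section.

### 3.1 Three lemmas

Write $T(g)=\int g\,ff^\top d\xi^*$. The first lemma is the pair of inequalities of Berezin (1972) and Lieb (1973), which apply here because of (1).

**Lemma 1** *For $S$ positive definite and $g\ge0$ integrable with respect to $\xi^*$,*
$$\text{(a)}\ \int\log\frac{f^\top Sf}{p}\,d\xi^*\ge\frac1p\log\det S,\qquad \text{(b)}\ \frac1p\log\det T(g)\ge\int\log g\,d\xi^*.$$

*Proof.* On the support of $\xi^*$ the vector $f/\sqrt p$ has norm one. Jensen's inequality gives $\log(f^\top Sf/p)\ge f^\top(\log S)f/p$ there, and integration gives (a).

For (b), let $q_1,\dots,q_p\in V$ correspond to orthonormal eigenvectors of $T(g)$. The eigenvalues satisfy $\log\int gq_i^2\,d\xi^*\ge\int(\log g)\,q_i^2\,d\xi^*$. Sum over $i$ and use $\sum q_i^2=p$ on the support. ∎

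**Lemma 2** *Every $v\in\mathcal L(\Lambda)$ is, on $\mathcal X$, a sum $\sum_{j\ge0}v_j$ of polynomials with $\deg v_j\le k_j=2^j\lceil\Lambda\rceil$ and $|v_j|\le a_j=C2^{-j}$. Moreover*
$$\sum_j a_j\min(1,\kappa k_j)\le C\psi(\kappa\Lambda). \tag{4}$$

*Proof.* Extend $v$ to a cube of side $\Delta$ containing $\mathcal X$, keeping its Lipschitz constant and its values in $[0,1]$. By Jackson's theorem there are polynomials $Q_j$ of degree at most $k_j$ with $|v-Q_j|\le C\Lambda/k_j$. Take $v_0=Q_0$ and $v_j=Q_j-Q_{j-1}$. To obtain (4), split the sum where $\kappa k_j$ passes 1. ∎

**Lemma 3** *Let $\sigma=\sigma_1+\sigma_2$ be a sum of finite positive measures with $M(\sigma)$ invertible, and let $K(x,y)=f^\top(x)M^{-1}(\sigma)f(y)$. For $v\in\mathcal L(\Lambda)$,*
$$\Big|\frac1p\iint\{v(x)-v(y)\}K^2(x,y)\,\sigma_1(dx)\,\sigma_2(dy)\Big|\le C\psi(\kappa\Lambda).$$

*Proof.* By antisymmetry we may replace $\sigma_2$ by $\sigma$. First take a polynomial $u$ of degree at most $k$ in place of $v$. Let $P$ be the orthogonal projection of $L^2(\sigma)$ onto $V$, and let $(q_i)$ be a $\sigma$-orthonormal basis of $V$ that contains a basis of $V_k$. Since $K(x,y)=\sum q_i(x)q_i(y)$, the double integral equals
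$$\sum_i\int q_i\,\{uq_i-P(uq_i)\}\,d\sigma_1 .$$
The terms with $q_i\in V_k$ vanish. There are at most $p\min(1,\kappa k)$ others. Each is at most $\max|u|$ in absolute value, by the Cauchy–Schwarz inequality and $\sigma_1\le\sigma$. Apply this to each $v_j$ of Lemma 2 and use (4). ∎

### 3.2 Efficiency and relative entropy

Part (i) of the next theorem holds in every linear model. Inequalities of this kind are familiar from the analysis of the multiplicative algorithm (Pázman, 1986). Part (ii) shows that it can be reversed after a small transport.

**Theorem 1** *(i) Every design satisfies $\delta(\xi)\le\mathrm{KL}(\xi^*\|\xi)$.*

*(ii) For every nonsingular design $\xi$ there is a design $\xi'$ with*
$$\mathrm{KL}(\xi^*\|\xi')\le\delta(\xi)\qquad\text{and}\qquad W_1(\xi,\xi')\le C\Delta\sqrt{\psi(\kappa)} .$$

*Proof.* (i) If $\xi\ge g\xi^*$, then $M(\xi)\succeq T(g)$, and Lemma 1(b) applies.

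(ii) Let $M=M(\xi)$ have eigenvalues $\lambda_i$. Fix $t\in(0,1]$ and put
$$N=(I+tM)^{-1},\qquad \alpha=\frac{f^\top N^2f}{p}\,\xi,\qquad w=\frac{f^\top NMNf}{p}.$$
By (1), $\alpha\le\xi$. The measures $\alpha$ and $w\xi^*$ are the marginals of $p^{-1}\{f^\top(x)Nf(y)\}^2\xi(dx)\xi^*(dy)$. Lemma 3, with $\sigma_1=t\xi$ and $\sigma_2=\xi^*$, therefore gives
$$\Big|\int v\,d\alpha-\int vw\,d\xi^*\Big|\le C\psi(\kappa\Lambda)/t,\qquad v\in\mathcal L(\Lambda).$$

Their common mass is $m=p^{-1}\sum\lambda_i/(1+t\lambda_i)^2$. The weighted arithmetic–geometric mean inequality gives $(1+t\lambda)/(1+t)\ge\lambda^{t/(1+t)}$. Since $\sum\lambda_i\le p$, it follows that
$$(1+t)^2m\le p^{-1}\sum\lambda_i^{(1-t)/(1+t)}\le1 .$$
Hence $\theta=\{1-(1+t)^2m\}/(1-m)$ lies in $[0,1]$, and
$$\xi'=(1+t)^2w\,\xi^*+\theta\,(\xi-\alpha)$$
is a design. By Lemma 1(a) and the concavity of the logarithm,
$$\mathrm{KL}(\xi^*\|\xi')\le-\int\log\{(1+t)^2w\}\,d\xi^*\le\delta(\xi)+\frac2p\sum_i\log\frac{1+t\lambda_i}{1+t}\le\delta(\xi).$$

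The signed measure $(\xi-\xi')-(\alpha-w\xi^*)$ is a difference of two positive measures, each of mass $\{(1+t)^2-1\}m\le2t$. Thus
$$\Big|\int v\,d(\xi-\xi')\Big|\le2t+C\psi(\kappa\Lambda)/t,\qquad v\in\mathcal L(\Lambda). \tag{5}$$
Take $\Lambda=1$ and $t=\min\{1,\sqrt{\psi(\kappa)}\}$, and use (3) together with $W_1\le\Delta$. ∎

Bloom et al. (2010) proved that on a non-pluripolar compact set, any sequence of D-optimal designs $\xi_n^*$ of total degree $n\to\infty$ converges weakly to the pluripotential equilibrium measure $\mu$. This covers every compact subset of $\mathbb R^d$ with nonempty interior. Theorem 1 extends their result to every level of efficiency.

**Corollary 1** *Let $\mathcal X$ have nonempty interior and let $\delta\ge0$. As $n\to\infty$, the set of designs with efficiency at least $e^{-\delta}$ for total degree $n$ converges to $\{\nu:\mathrm{KL}(\mu\|\nu)\le\delta\}$, in the Hausdorff metric associated with $W_1$.*

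*Proof.* The space of designs is compact, so it suffices to identify the limits. By Theorem 1(ii) and the joint lower semicontinuity of relative entropy, every limit point $\nu$ satisfies $\mathrm{KL}(\mu\|\nu)\le\delta$.

Conversely, let $\nu=g\mu+\nu_s$ satisfy this inequality, with $\nu_s$ singular. Couple $X\sim\mu$ and $Y_n\sim\xi_n^*$ so that $\mathsf E\|X-Y_n\|\to0$. Put $g_n(y)=\mathsf E\{g(X)\mid Y_n=y\}$ and $\nu_n=g_n\xi_n^*+\nu_s$. Jensen's inequality gives $\mathrm{KL}(\xi_n^*\|\nu_n)\le\delta$, so $\nu_n$ has efficiency at least $e^{-\delta}$. Finally, $W_1(\nu_n,\nu)\le\mathsf E\{g(X)\|X-Y_n\|\}\to0$. ∎

### 3.3 From efficiency to distance

Theorem 1 and Pinsker's inequality bound $W_1(\xi,\xi^*)$ with a remainder of order $\sqrt{\psi(\kappa)}$. A dual argument reduces this remainder to $\psi(\kappa)$.

**Theorem 2** *For every design $\xi$, with $\delta=\delta(\xi)$, and every $v\in\mathcal L(\Lambda)$,*
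$$\Big|\int v\,d(\xi-\xi^*)\Big|\le\sqrt{\delta/2}+C\psi(\kappa\Lambda). \tag{6}$$
*Consequently*
$$W_1(\xi,\xi^*)\le\Delta\big\{\sqrt{\delta/2}+C\psi(\kappa)\big\},\qquad L(\xi,\xi^*)\le\sqrt{\delta/2}+C\sqrt{(1+\Delta)\psi(\kappa)} .$$

*Proof.* We may assume $\delta<\infty$. Put $b=\int v\,d\xi$ and $b^*=\int v\,d\xi^*$. Since $1-v\in\mathcal L(\Lambda)$, it suffices to bound $b^*-b$. In the notation of Lemma 2, let $a=\sum a_j$ and $s_0=\min\{1,1/(4a)\}$. Define $\delta_0$ by $\exp\sqrt{8\delta_0}=1+s_0$. These numbers depend only on $d$.

*Case $\delta\le\delta_0$.* Put $w_j=v_j+a_j$, so that $0\le w_j\le2a_j$ and $\sum w_j=v+a$. Let $P_j$ be the orthogonal projector of $\mathbb R^p$ onto the coefficient vectors of $V_{k_j}$. For $z\in\mathbb R^p$ the function $w_jf^\top P_jz$ belongs to $V$, so its coefficient vector is $T(w_j)P_jz$. Evaluating at $x$ with $z=f(x)$ gives
$$f^\top(x)T(w_j)P_jf(x)=w_j(x)\|P_jf(x)\|^2\le p\,w_j(x).$$

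For $0<s\le s_0$, and with $\operatorname{sym}A=(A+A^\top)/2$, define
$$B=(1-sa)I+s\sum_j\operatorname{sym}\{T(w_j)P_j\}.$$
The last inequality and (1) show that
$$f^\top Bf\le p\,(1+sv)\quad\text{on }\mathcal X. \tag{7}$$

We next bound $\det B$ from below. We have $B=T(1+sv)-sR$, where $R=\sum_j\operatorname{sym}\{T(w_j)(I-P_j)\}$. The operator norm of $sR$ is at most $2as\le1/2$. By (2) and (4), the trace norm of $R$ is at most $Cp\,\psi(\kappa\Lambda)$. Since $T(1+sv)\succeq I$, every matrix on the segment from $T(1+sv)$ to $B$ dominates $I/2$. Differentiating $\log\det$ along this segment and using Lemma 1(b), we obtain
$$\frac1p\log\det B\ge\int\log(1+sv)\,d\xi^*-Cs\,\psi(\kappa\Lambda).$$

Integrating (7) gives $1+sb\ge\operatorname{tr}\{BM(\xi)\}/p\ge e^{-\delta}\det^{1/p}B$. Now write $s=e^t-1$, so that $s\le2t$. Concavity gives $\log(1+sv)\ge tv$. Hoeffding's lemma for a Bernoulli variable gives $\log(1+sb)\le tb+t^2/8$. Therefore
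$$b^*-b\le\delta/t+t/8+C\psi(\kappa\Lambda).$$
Take $t=\sqrt{8\delta}$, or let $t\to0$ if $\delta=0$.

*Case $\delta>\delta_0$.* Let $\xi'$ be the design constructed for Theorem 1, and put $\tau=\sup_A|\xi'(A)-\xi^*(A)|$. Kullback's (1967) refinement of Pinsker's inequality gives
$$2\tau^2+\tfrac49\tau^4\le\mathrm{KL}(\xi^*\|\xi')\le\delta .$$
The function $\tau\mapsto(\tau^2+\frac29\tau^4)^{1/2}-\tau$ is positive and increasing for $\tau>0$. Hence $\tau\le\sqrt{\delta/2}-c_0$ for some $c_0\in(0,1)$ that depends only on $\delta_0$. Taking $t=c_0/2$ in (5) completes the proof of (6).

The bound for $W_1$ follows from (3). For $L$, let $A$ be closed and nonempty, put $r=\sqrt{\Delta\psi(\kappa)}$, and apply (6) to $v=\{1-\operatorname{dist}(\cdot,A)/r\}_+$ with $\Lambda=\max(1,\Delta/r)$. With $A^r$ the $r$-neighbourhood of $A$, this gives
$$\xi(A)\le\xi^*(A^r)+\sqrt{\delta/2}+C\{\psi(\kappa)+r\}.$$
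The same holds with $\xi$ and $\xi^*$ exchanged. Since $L\le1$, the result follows. ∎

**Remark 1** The factor $1/\sqrt2$ is optimal in both bounds. Let $\mathcal X$ consist of two disjoint balls of radius $r$, exchanged by $x\mapsto-x$, and choose a symmetric optimal design for a polynomial model. Multiply it by $1+s$ on one ball and by $1-s$ on the other. For every degree, Theorem 1(i) gives $\delta\le-\frac12\log(1-s^2)$. On the other hand $W_1\ge s(\Delta-4r)/2$, and $L\ge s/2$ for small $s$. Let $n\to\infty$, and then $s,r\to0$ with $\Delta$ fixed.

**Remark 2** Under (2) alone, the remainder in the $W_1$ bound is optimal up to its logarithm. For trigonometric polynomials of degree $n$ on the unit circle, (2) holds with $\kappa=2/(2n+1)$. The uniform measure and the uniform design on a regular $(2n+1)$-gon are both optimal, and their $W_1$ distance is of order $\kappa$.

### 3.4 From $\epsilon$-optimality to distance

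A bound on $F(\xi,\cdot)$ carries more information than the efficiency bound derived from it. For nonsingular $\xi$, put
$$\Gamma=1+\max_xF(\xi,x)/p,\qquad \xi^+=\{1+F(\xi,\cdot)/p\}\,\xi .$$
The design $\xi^+$ results from one step of the multiplicative algorithm (Titterington, 1976).

**Theorem 3** *Every nonsingular design satisfies*
$$W_1(\xi^+,\xi^*)\le C\Delta\,\psi(\kappa)\log(2+\Gamma/\kappa).$$
*In particular, for a polynomial model of degree $n$:*

*(i) an $\epsilon$-optimal design with $\epsilon\le p$ satisfies $W_1(\xi,\xi^*)\le\Delta\{\epsilon/p+C\log^2(n+1)/n\}$;*

*(ii) a design that is best among those with $p$ support points (Fekete points) satisfies $W_1(\xi,\xi^*)\le C\Delta\log^2(n+1)/n$.*

*Proof.* We may assume $\kappa\le1$, since $W_1\le\Delta$. Let $M=M(\xi)$ have eigenvalues $\lambda_i$. For $v\in\mathcal L(1)$ and $s>0$, put
$$J(s)=\frac sp\iint\{v(x)-v(y)\}\{f^\top(x)(M+sI)^{-1}f(y)\}^2\,\xi(dx)\,\xi^*(dy).$$
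From $\int_0^\infty(M+sI)^{-2}ds=M^{-1}$ and (1) we get
$$\int_0^\infty J(s)\,\frac{ds}s=\int v\,d(\xi^+-\xi^*).$$

Lemma 3 gives $|J(s)|\le C\psi(\kappa)$. Also, since $\operatorname{tr}M\le p$ and $\operatorname{tr}M^{-1}=\int f^\top M^{-1}f\,d\xi^*\le p\Gamma$,
$$|J(s)|\le\frac1p\sum_i\frac{s\lambda_i}{(s+\lambda_i)^2}\le\min(1/s,\ s\Gamma).$$
Use the first bound on $[\kappa/\Gamma,1/\kappa]$ and the second elsewhere. The integral is then at most $2\kappa+C\psi(\kappa)\log(\Gamma/\kappa^2)$, which proves the general bound.

For (i), the inequality $\xi\ge\xi^+/\Gamma$ implies $W_1(\xi,\xi^+)\le\Delta(1-1/\Gamma)\le\Delta\epsilon/p$, and $\Gamma\le2$.

For (ii), the weights are equal and $f^\top M^{-1}f=p\sum\ell_j^2$, where the $\ell_j$ are the Lagrange functions of the support. Maximality of the determinant gives $|\ell_j|\le1$. Thus $\xi^+=\xi$ and $\Gamma\le p\le(n+1)^d$. ∎

**Remark 3** A term of order $\epsilon/p$ is necessary in (i). Mixing $\xi^*$ with a one-point design of weight $\gamma=\epsilon/(p+\epsilon)$ gives an $\epsilon$-optimal design. For one of the two ends of a diameter, its $W_1$ distance to $\xi^*$ is at least $\gamma\Delta/2$.

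## 4 Example: polynomial regression on an interval

### 4.1 Description

Let $\mathcal X=[-1,1]$ and let $V$ consist of the polynomials of degree at most $n$, so that $p=n+1$. Problems 1–4 of Pronzato and Zhigljavsky (2014) are the cases $n=2,\dots,5$. All constants in this section are absolute.

The optimal design is uniform on the zeros $x_0<\dots<x_n$ of $(1-x^2)P_n'(x)$, where $P_n$ is now the Legendre polynomial (Guest, 1958). We take $f=\sqrt p\,(\ell_0,\dots,\ell_n)^\top$, with $\ell_j$ the Lagrange polynomials, and put
$$h(x)=\frac{(1-x^2)P_n'(x)^2}{n(n+1)},\qquad H(x)=(1-x^2)h(x),\qquad\rho_j=\frac1{n(n+1)P_n(x_j)^2}.$$
Then
$$\sum_j\ell_j^2=1-h,\qquad \ell_j^2(x)(x-x_j)^2=\rho_jH(x). \tag{8}$$
The first identity is due to Fejér (1932), and the second follows from Legendre's equation. We also need the following facts.

(a) Writing $x_j=-\cos\theta_j$, one has $|\theta_j-j\pi/n|\le C/n$. This follows by interlacing from Bruns' bounds for the zeros of $P_n$ (Szegő, 1975, Sect. 6.21). In particular, consecutive nodes are at most $C/n$ apart.

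(b) The measure $\rho$ with masses $\rho_j$ at $x_j$ is the Lobatto rule for the uniform law, exact up to degree $2n-1$. The Chebyshev–Markov–Stieltjes inequalities (Karlin and Studden, 1966, Chap. III) give $\rho[-1,x_j)\le(1+x_j)/2\le\rho[-1,x_j]$. By (a), every interval $U\subset[-1,1]$ therefore satisfies $\big|\rho(U)-|U|/2\big|\le C/n$.

(c) $H\le C/n$. Indeed, for large $n$, each $x$ lies in an interval of length $C/n$ and $\rho$-mass at least $1/n$. Sum the second identity of (8) over its nodes. For the remaining $n$, use $H\le1$.

(d) For $n\ge2$, call $x_j$ *central* if $n/3\le j\le2n/3$. There are at least $cn$ central nodes, and they lie in a fixed compact subinterval of $(-1,1)$. Each is at distance at least $c/n$ from every other node, by Bernstein's inequality and $|\ell_j|\le1$.

### 4.2 Results and discussion

For a metric $D$ and $0<\beta<1$, define
$$\omega_D(n,\beta)=\sup\{D(\xi,\xi^*):\mathcal E(\xi)\ge1-\beta\}.$$

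**Theorem 4** *(i) For all $n\ge1$ and $0<\beta<1$,*
$$\sqrt\beta\le\sqrt{1-(1-\beta)^{1+1/n}}\le\omega_{W_1}(n,\beta)\le\Big\{1+C\frac{\log^2(n+1)}n\Big\}\sqrt\beta .$$
*(ii) For all $n\ge2$ and $0<\beta<1$, up to absolute constant factors,*
$$\omega_{W_2}(n,\beta)\asymp\sqrt\beta+\frac{\beta^{1/4}}{\sqrt n},\qquad\omega_L(n,\beta)\asymp\sqrt\beta+\Big(\frac\beta n\Big)^{1/3}.$$

*Proof.* Let $\mathcal E(\xi)\ge1-\beta$ and put $m_j=\int\ell_j^2\,d\xi$. Hadamard's inequality and the arithmetic–geometric mean inequality give
$$1-\beta\le p\Big(\prod_jm_j\Big)^{1/p}\le\sum_jm_j=1-\int h\,d\xi . \tag{9}$$

*Upper bound for $W_1$.* Put $\tau(x)=\sum_j\ell_j^2(x)|x-x_j|$. By (8), (b) and the Cauchy–Schwarz inequality, the nodes within $1/n$ of $x$ contribute at most $C\sqrt{H/n}$. The others contribute $H\sum\rho_j/|x-x_j|\le CH\log(n+1)$. With $A=C\log(n+1)/\sqrt n$, fact (c) then yields
$$\tau\le A\sqrt h\qquad\text{and}\qquad\tau\le CA^2 . \tag{10}$$

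Let $v$ be 1-Lipschitz with $\int v\,d\xi^*=0$. Then $|v(x)|\le\int|x-y|\,\xi^*(dy)\le1$. Lemma 4 in Appendix A provides $b=1+C/n$ such that, for $0<s<1$, the function $g=v+b(s+1/s)/2$ is positive and
$$\exp\int\log g\,d\xi^*\ge b/(2s). \tag{11}$$
Take $s=\sqrt\beta$. Using (8), then the arithmetic–geometric mean inequality with (9) and (11), we get
$$\int g\,d\xi\ge\sum_jm_jg(x_j)-\int(\tau-hg)\,d\xi\ge(1-s^2)\frac b{2s}-\sup(\tau-hg).$$
Equivalently, $-\int v\,d\xi\le bs+\sup(\tau-hg)$.

If $s\le1/4$, then $g\ge1/(4s)$, and (10) gives $\tau-hg\le A\sqrt h-h/(4s)\le A^2s$. If $s>1/4$, it gives $\tau-hg\le CA^2s$. Taking the supremum over $v$ yields $W_1\le(b+CA^2)\sqrt\beta$.

*Lower bound for $W_1$.* In terms of the canonical moments $c_i$ of a design, with $c_0=0$, the determinant is proportional to
$$\prod_{j=1}^n\{(1-c_{2j-2})\,c_{2j-1}(1-c_{2j-1})\,c_{2j}\}^{n+1-j}.$$
Every choice of $c_1,\dots,c_{2n-1}\in(0,1)$ with $c_{2n}=1$ defines a design, and $\xi^*$ is of this form with $c_1=1/2$ (Dette and Studden, 1997, Chaps. 1 and 5). Change only $c_1$, to $(1+z)/2$. The new design has mean $z$ and efficiency $(1-z^2)^{n/(n+1)}$, and its distance to $\xi^*$ is at least $|z|$. This proves (i).

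*Upper bounds in (ii).* We may assume $\beta\le1/2$. Draw $X$ from $\xi$. Set $Y=x_j$ with probability $\ell_j^2(X)$, and let $Y$ be a node nearest to $X$ with the remaining probability $h(X)$. The law $\xi'$ of $Y$ has masses at least $m_j$, so (9) gives $\mathrm{KL}(\xi^*\|\xi')\le2\beta$. By Pinsker's inequality, $\xi'$ and $\xi^*$ differ by at most $\sqrt\beta$ on every set.

By (8) and (9), $\mathsf E|X-Y|^2\le\int(H+h)\,d\xi\le2\beta$. The quantile coupling of $\xi'$ and $\xi^*$ has mean displacement at most $2\sqrt\beta$. It changes the index of a node by at most $p\sqrt\beta+1$, so by (a) its displacement never exceeds $C(\sqrt\beta+1/n)$. Therefore
$$W_2^2(\xi,\xi^*)\le C(\beta+\sqrt\beta/n).$$

A dyadic decomposition and (b) give
$$\sum_{|x-x_j|>r}\frac{\rho_j}{(x-x_j)^2}\le C\Big(\frac1r+\frac1{nr^2}\Big).$$
Hence $\mathsf P(|X-Y|>r)\le C\beta\{1+1/r+1/(nr^2)\}$. For $r=\sqrt\beta+(\beta/n)^{1/3}$ this is at most $Cr$. Thus $L(\xi,\xi')\le Cr$, while $L(\xi',\xi^*)\le\sqrt\beta$.

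*Lower bounds in (ii).* The terms $\sqrt\beta$ follow from (i), because $W_1\le W_2$ and $W_1\le3L$ on $[-1,1]$ (Gibbs and Su, 2002).

For the second term of $\omega_{W_2}$, multiply the weights of $\xi^*$ by $1+\sqrt\beta$ for $j<n/2$ and by $1-\sqrt\beta$ for $j>n/2$. The efficiency is at least $\sqrt{1-\beta}$. At each central node the distribution function changes by at least $c\sqrt\beta$, so any coupling moves that much mass across the next gap. A squared displacement is at least the sum of the squares of the gaps crossed. By (d),
$$W_2^2\ge cn\cdot n^{-2}\sqrt\beta=c\sqrt\beta/n .$$
The second term of $\omega_L$ is obtained in Appendix B. ∎

At fixed degree $n\ge2$, the worst-case exponents of $\beta$ are thus $1/2$ for $W_1$, $1/3$ for $L$ and $1/4$ for $W_2$. Two accurate designs of equal efficiency can therefore be rated very differently by these metrics. The difference in worst-case order disappears once $\beta\ge n^{-2}$. Since an $\epsilon$-optimal design has $1-\mathcal E\le\epsilon/p$, the stopping rule guarantees $W_1\le C\sqrt{\epsilon/p}$ in every degree, with no additive remainder.

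## 5 Conclusion

For D-optimality in the polynomial models considered, an efficiency guarantee is also a guarantee on the location of the design, with constants that depend neither on the degree nor on the shape of the design space. As the degree grows, the sets of efficient designs approach relative-entropy balls. Two questions are left open.

(i) We do not know whether the logarithms in the remainders can be removed. Nor do we know whether the remainder $\sqrt{\psi(\kappa)}$, in Theorem 1 and in the Lévy–Prokhorov bound of Theorem 2, has the right power of $\kappa$.

(ii) The proofs use the determinant and a small value of $\kappa$ in (2). They give no information for A-optimality or for additive models in several factors.

## Appendix A: An extremal property of the arcsine law

Let $Z=-\cos\pi U$, with $U$ uniform on $[0,1]$.

**Lemma 4** *In the setting of Sect. 4, let $Y\sim\xi^*$. There is $b=1+C/n$ such that $\mathsf E\,\chi\{v(Y)\}\ge\mathsf E\,\chi(bZ)$ for every continuous concave $\chi$ on $[-b,b]$ and every 1-Lipschitz $v$ with $\mathsf Ev(Y)=0$. In particular, (11) holds.*

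*Proof.* We first show that, for $\varphi:[0,1]\to[0,1]$ with mean $a\in(0,1)$,
$$\mathsf E\,v(Z)\{\varphi(U)-a\}\le\sin(\pi a)/\pi . \tag{12}$$
Put $\Phi(u)=\int_0^u(\varphi-a)$. Integration by parts bounds the left side by $\pi\int_0^1|\Phi(u)|\sin\pi u\,du$. On a component $(u_0,u_1)$ of $\{\Phi\ne0\}$, the function $|\Phi|$ lies below
$$\Theta(u)=\min\{(1-a)(u-u_0),\ a(u_1-u)\},$$
or below the same function with $a$ and $1-a$ exchanged. Summing over the components, we see that (12) follows from
$$\int_{u_0}^{u_1}\Theta(u)\sin\pi u\,du\le\frac{\sin\pi a}{2\pi}\int_{u_0}^{u_1}\sin\pi u\,du . \tag{13}$$

On $[u_0,u_1]$, the function $\sin\pi u$ is a nonnegative combination of $\sin\pi(u-u_0)$ and $\sin\pi(u_1-u)$. Reflection exchanges these two functions and replaces $a$ by $1-a$. It therefore suffices to prove (13) for $u_0=0$. With $\theta=\pi u_1$, it becomes
$$\frac{\sin a\theta-a\sin\theta}{1-\cos\theta}\le\frac{\sin\pi a}2 .$$
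Equality holds at $\theta=\pi$. The numerator and denominator on the left vanish at $0$, and the quotient of their derivatives is
$$a\theta\int_a^1\frac{\sin z\theta}{\sin\theta}\,dz .$$
This increases on $(0,\pi)$, because $x\cot x$ decreases there. So the left side increases too, and (12) is proved.

By (a), the variable $Y=x_{\lfloor pU\rfloor}$ satisfies $|Y-Z|\le C/n$. Moreover $\mathsf E|\varphi(U)-a|\le2a(1-a)\le2\sin(\pi a)/\pi$. Hence (12) gives
$$\mathsf E\,v(Y)\varphi(U)\le b\sin(\pi a)/\pi .$$
The supremum of the left side over $\varphi$ is the integral of the quantile function of $v(Y)$ over $[1-a,1]$. The right side is the same integral for $bZ$. For centred variables, this inequality for all $a$ characterizes the convex order (Shaked and Shanthikumar, 2007, Sect. 3.A), which is the first assertion.

Finally, $(s+1/s)/2+Z=|1-se^{i\pi U}|^2/(2s)$ and $\mathsf E\log|1-se^{i\pi U}|=0$. Taking $\chi(y)=\log\{y+b(s+1/s)/2\}$ gives (11). ∎

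## Appendix B: A lower bound for the Lévy–Prokhorov distance

We prove $\omega_L(n,\beta)\ge c(\beta/n)^{1/3}$ for $n\ge2$. If $\beta\ge n^{-2}$, this follows from $\omega_L\ge c\sqrt\beta$. Otherwise put $r=c_1(\beta/n)^{1/3}\le c_1/n$, with $c_1$ a small constant.

Let $y_j=x_j+r$ for central nodes and $y_j=x_j$ for the others. Let $\nu$ be uniform on the $y_j$, and put $\xi=(1-r)\xi^*+r\nu$. By (d), $\xi$ gives mass at least $cr$ to a set at distance $r$ from the support of $\xi^*$. So $L(\xi,\xi^*)\ge cr$, and it remains to bound the loss.

Write $M(\nu)=GG^\top$ with $G_{ij}=\ell_i(y_j)$. At a central node, both $H$ and $1-\ell_j$ vanish together with their first derivatives. Bernstein's inequality for second derivatives, with (c) and (d), gives
$$h(y_j)\le Cnr^2,\qquad1-\ell_j(y_j)\le Cn^2r^2 .$$
By (8), the Frobenius norm therefore satisfies
$$\|G-I\|_F^2\le2\sum_j\{1-\ell_j(y_j)\}\le Cpn^2r^2 .$$

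The operator norm of $G$ is bounded by a constant. Indeed, the intervals $[x_j,y_j]$ are disjoint, so for $q\in V$,
$$\sum_j\{q(y_j)-q(x_j)\}^2\le Cr\int_{-1}^1(1-x^2)q'^2\,dx\le Crn^2\int_{-1}^1q^2\,dx\le Crn\sum_jq(x_j)^2 .$$
The second inequality follows from the Legendre expansion of $q$. The third uses $\rho_j\le C/n$ and $\frac12\int q^2dx\le\int q^2d\rho$. The latter holds because $\rho$ is exact up to degree $2n-1$ and $\int P_n^2\,d\rho=1/n>1/(2n+1)$.

It follows that $\|M(\nu)-I\|_F^2\le Cpn^2r^2$. Apply $\log(1+z)\ge z-z^2$, valid for $z\ge-1/2$, to the eigenvalues of $M(\xi)-I=r\{M(\nu)-I\}$. This yields
$$\delta(\xi)\le r\int h\,d\nu+\frac{r^2}p\|M(\nu)-I\|_F^2\le C(nr^3+n^2r^4)\le Cc_1^3\beta .$$
For $c_1$ small enough, $\mathcal E(\xi)\ge e^{-\beta}\ge1-\beta$, as required. ∎
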